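\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mdframed}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\T}{\mathrm T}
\newcommand{\R}{\mathrm R}
\newcommand{\mR}{\mathbb R}
\newcommand{\ball}{\mathbb B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{An Adaptive Derivative-Free quasi-Newton Method on Riemannian Manifolds under a Single Taylor Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

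\begin{abstract}
The known complexity bounds for Riemannian cubic regularization rest on two Taylor inequalities, one for function values and one for gradients. On a curved space the first does not imply the second. We show that the first is enough. On every complete $n$-dimensional manifold, an adaptive method using only function values reaches an $(\epsilon_g,\epsilon_H)$-second-order stationary point in $\cO(\max\{\epsilon_g^{-3/2},\epsilon_H^{-3}\})$ iterations. No bound on the curvature or the injectivity radius is needed, and the Hessian need not be Lipschitz. Up to lower-order terms, the expected number of function values is $\cO(n^{4/3}\log^{2/3}n)$ times the iteration bound, where the method of Louzeiro, Silva, Yuan and Zhang has a factor $n^2$. We also prove that no curvature-free bound can improve the exponent $3/2$, even for randomized algorithms in dimension two.
\end{abstract}

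\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:prob}
\min_{p\in\cM}f(p),
\end{equation}
where $\cM$ is a complete Riemannian manifold of dimension $n$ and the nonconvex function $f$ is accessible only through its values. The goal is a point $q$ with
\begin{equation}\label{eq:sosp}
\|\grad f(q)\|\le\epsilon_g\qquad\text{and}\qquad\lambda_{\min}(\hess f(q))\ge-\epsilon_H .
\end{equation}

We first recall the case of $\cM=\mR^n$ and a Lipschitz Hessian. Cubic regularization \cite{NP} attains \eqref{eq:sosp} in $\cO(\max\{\epsilon_g^{-3/2},\epsilon_H^{-3}\})$ iterations, and the exponent $3/2$ is optimal in high dimension \cite{CDHS}. A finite-difference Hessian costs of order $n^2$ function values. By reusing it over several steps, as in \cite{DCJ}, Doikov and Grapiglia \cite{DG} lowered the dimension factor in the total cost to $n^{3/2}$. The trapping-or-descent method of Zhou, Sugiyama and Suzuki \cite{ZSS} has the same factor. For first-order stationarity, Adil, Bullins, Sidford and Zhang \cite{ABSZ} need $\tilde\cO(n+n^{1/3}\epsilon_g^{-3/2})$ gradients, and Mokhtari and Patitucci \cite{MP} obtain these exponents without logarithms. At $n$ values per gradient this corresponds to a factor $n^{4/3}$.

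{\bf Related works on manifolds:} Let $\R$ be a retraction. Building on Agarwal, Boumal, Bullins and Cartis \cite{ABBC}, Louzeiro, Silva, Yuan and Zhang \cite{LSYZ} proved the above iteration bound for an adaptive method with inexact derivatives. Their Assumptions 2 and 3 require, at each iterate $p$,
\begin{align}
\Big|f(\R_p(v))-f(p)-\ip{\grad f(p)}{v}-\tfrac12\ip{\hess f(p)[v]}{v}\Big|&\le\tfrac L6\|v\|^3,\label{eq:V}\\
\big\|\mathcal G(p,v)-\grad f(p)-\hess f(p)[v]\big\|&\le\tfrac{L'}2\|v\|^2.\label{eq:G}
\end{align}
In \cite[Theorem 2]{LSYZ}, $\R=\exp$ and $\mathcal G(p,v)$ is $\grad f(\exp_pv)$, parallel transported back to $p$. In \cite[Theorem 3]{LSYZ}, $\R$ is general, $\mathcal G(p,v)=\nabla(f\circ\R_p)(v)$, and their Assumption 4 further requires
\begin{equation}\label{eq:A4}
\|\nabla(f\circ\R_p)(v)\|\ge b\,\|\grad f(\R_p(v))\|\qquad\text{for }\|v\|\le a .
\end{equation}
The derivative-free version of that method spends of order $n^2$ values on each trial step. Gutman and Lobo \cite{GL} treat regularization of any order, again with one condition on values and one on gradients. Other derivative-free Riemannian methods use $\cO(n\epsilon_g^{-2})$ values \cite{TMG} or $\tilde\cO(n\epsilon_g^{-7/4})$ values \cite{HPWJ}. They assume a Lipschitz gradient, and their bounds are better in $n$ and worse in $\epsilon_g$ than ours.

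In $\mR^n$ with $\R_p(v)=p+v$, the validity of \eqref{eq:V} at all points implies \eqref{eq:G}. On a manifold with $\R=\exp$, inequality \eqref{eq:V} controls only the symmetric part of the third covariant derivative of $f$. By the Ricci identity, the rest is given by the curvature tensor applied to $\grad f$. Thus \eqref{eq:G} contains a hidden curvature bound.

{\bf Our contributions:} We improve the main results of \cite{LSYZ} in three ways.
\begin{enumerate}
\item \emph{Inequality \eqref{eq:V} suffices.} With $\R=\exp$, on any complete manifold, we obtain the same iteration bound without \eqref{eq:G} and \eqref{eq:A4} (Corollary~\ref{cor:main}). For a general retraction we only ask that it distort small balls by a bounded factor. The method is not given $L$ or the tolerances, and all its outputs from a given index on satisfy both parts of \eqref{eq:sosp}.
\item \emph{Fewer evaluations.} Under the same hypotheses, the factor $n^2$ in the leading term of the evaluation count drops to $n^{4/3}\log^{2/3}n$ in expectation (Theorem~\ref{thm:eval}). To our knowledge, every earlier Riemannian derivative-free method with rate $\epsilon_g^{-3/2}$ has a factor of at least $n^2$, even for Lipschitz Hessians.
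\item \emph{Optimality in each dimension.} For every $n\ge2$, a bound valid on all complete $n$-manifolds must be of order at least $\sqrt L\,\Delta\,\epsilon_g^{-3/2}$, where $\Delta$ is the initial gap (Theorem~\ref{thm:lower}). In the Euclidean plane, by contrast, $\cO(\epsilon_g^{-1})$ values suffice \cite[Theorem 3.1]{ZSS}.
\end{enumerate}

The main tool is a substitute for parallel transport. By \eqref{eq:V}, a quadratic model at $p$ predicts the values of $f$ around a nearby point $q$. By \eqref{eq:V} at $q$, these predictions determine the gradient and Hessian at $q$, with errors of the same order as under a Lipschitz Hessian. We use this both to reuse old Hessians and to locate a stationary point once descent stalls.

Several ingredients are borrowed. The reduction of the step to an eigenvalue problem is that of \cite{HSODM}. Chebyshev iterations with finite differences were used to find negative curvature in \cite{AL,ZXG}, and an old Hessian serves as a preconditioner in \cite{ABSZ}. The principle that stalled descent forces a nearly stationary point nearby underlies \cite{DIL,BM,ZSS}. Lower bounds exploiting the tree-like shape of the hyperbolic plane were introduced for convex problems in \cite{HM,CB}.

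Our bounds count function evaluations, in exact arithmetic, for a method different from that of \cite{LSYZ}. In full generality the transport needs no evaluations, but its arithmetic cost is exponential in $n$. For $\R=\exp$, polynomial arithmetic suffices for contribution 1 (Proposition~\ref{prop:poly}), and for contribution 2 when the Hessian is Lipschitz (Proposition~\ref{prop:parallel}). We do not prove that the power of $n$ is optimal.

Section 2 fixes notation and proves two algebraic lemmas. Section 3 states the method, and Section 4 gives the upper and lower iteration bounds. Section 5 constructs the derivative approximations and counts evaluations. Section 6 gives examples that satisfy \eqref{eq:V} but not \eqref{eq:G}.

\section{Preliminary}

Throughout, $\cM$ is a connected complete Riemannian manifold of dimension $n\ge2$; see \cite{Bou} for background. We write $d$ for the distance and $\ball(p,\rho)$ for the closed ball, which is compact. Linear maps carry the operator norm. A retraction is a smooth map $(p,v)\mapsto\R_p(v)$ from $\T\cM$ to $\cM$ with $\R_p(0)=p$ and $\mathrm D\R_p(0)=I$. The Hessian is called $L$-Lipschitz if, along each unit-speed geodesic, its matrix in a parallel orthonormal frame is $L$-Lipschitz. This implies \eqref{eq:V} for $\R=\exp$, by Taylor's formula along geodesics.

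\begin{definition}\label{def:reg}
Let $a\in(0,\infty]$ and $\mu\ge1$. A retraction is $(a,\mu)$-regular if, for all $p\in\cM$ and all finite $\rho\in(0,a]$,
\[
\ball(p,\rho/\mu)\subseteq\{\R_p(v):\|v\|\le\rho\}\subseteq\ball(p,\mu\rho).
\]
\end{definition}

By the Hopf--Rinow theorem, \emph{the exponential map is always $(\infty,1)$-regular}. A general retraction is $(a,\mu)$-regular if, for $\|v\|\le a$, we have $d(p,\R_p(v))\le\mu\|v\|$ and the singular values of $\mathrm D\R_p(v)$ are at least $1/\mu$. Indeed, a geodesic from $p$ of length at most $\rho/\mu$ then lifts through $\R_p$ to a curve of length at most $\rho$. In particular, every retraction on a compact manifold is $(a,2)$-regular for some $a>0$. The singular value condition is the one used in \cite{LSYZ} to secure \eqref{eq:A4}. We do not claim that \eqref{eq:A4} itself implies regularity.

Fix $r>0$. For $g\in\T_p\cM$ and a self-adjoint operator $B$ on $\T_p\cM$, put
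\[
Q(v)=\ip gv+\tfrac12\ip{Bv}v,\qquad \cH(g,B)(u,t)=\big(Bu+tg/r,\ \ip gu/r\big).
\]
The operator $\cH(g,B)$ is self-adjoint on $\T_p\cM\times\mR$. For $z=(u,t)\neq0$ let $v(z)=\pm ru/\max\{\|u\|,|t|\}$, with the sign chosen so that $\ip g{v(z)}\le0$. Let $v(0)=0$. Then $\|v(z)\|\le r$.

\begin{lemma}\label{lem:hom}
Let $\cH=\cH(g,B)$ and $\lambda>0$.
\begin{itemize}
\item[(a)] If $z\ne0$ and $\ip{\cH z}z\le-\lambda\|z\|^2$, then $Q(v(z))\le-\lambda r^2/2$.
\item[(b)] If $\lambda_{\min}(\cH)>-2\lambda$, then $Q(v)\ge-2\lambda r^2$ whenever $\|v\|\le r$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $M=\max\{\|u\|,|t|\}$. Since $|t|\le M\le\|z\|$,
\[
2Q(v(z))=\frac{r^2}{M^2}\Big(\ip{Bu}u-\frac{2M}r|\ip gu|\Big)\le\frac{r^2}{M^2}\ip{\cH z}z\le-\lambda r^2 .
\]
For (b), note that $2Q(v)=\ip{\cH(v,r)}{(v,r)}$ and $\|(v,r)\|^2\le2r^2$.
\end{proof}

The next procedure seeks a vector as in Lemma~\ref{lem:hom}(a). It has access only to a rough approximation $\tilde\cH$ of $\cH$ and to inexact products $\Phi(z)\approx\cH z$. Its parameters are
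\begin{equation}\label{eq:par}
m=\big\lceil(n/\log_2n)^{2/3}\big\rceil\le n,\qquad K=\big\lceil4\sqrt m\,\ln(32n^3)\big\rceil,\qquad\eta=\frac1{32n^2(K+1)^3}.
\end{equation}

\begin{mdframed}
\textbf{Procedure A: search for a direction.} The input is $\tilde\cH$, $\Phi$ and $\lambda>0$.\\[1mm]
Draw $y_0$ uniformly from the unit sphere of $\T_p\cM\times\mR$. If $\lambda_{\min}(\tilde\cH)\le-2m\lambda$, return a corresponding eigenvector. Otherwise set $S=(\tilde\cH+3m\lambda I)^{-1/2}$ and $y_{-1}=0$, compute
\[
y_{l+1}=2\big(y_l-S[\Phi(Sy_l)+\lambda Sy_l]\big)-y_{l-1},\qquad l=0,\dots,K-1,
\]
and return $z=Sy_K$.
\end{mdframed}

\begin{lemma}\label{lem:cheb}
Let $\cH,\tilde\cH$ be self-adjoint, with $\|\cH-\tilde\cH\|\le m\lambda$ and $\lambda_{\min}(\cH)\le-2\lambda$. There is a subset $\Omega$ of the unit sphere, of probability at most $1/n$ and depending only on $\cH,\tilde\cH,\lambda$, with the following property. If $y_0\notin\Omega$ and $\|\Phi(w)-\cH w\|\le\eta\lambda\|w\|$ for each argument $w$ used, then Procedure A returns $z\neq0$ with $\ip{\cH z}z\le-\lambda\|z\|^2$.
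\end{lemma}
\begin{proof}
If an eigenvector of $\tilde\cH$ is returned, then $\ip{\cH z}z\le-m\lambda\|z\|^2$ and we take $\Omega=\emptyset$. Otherwise $\|S\|^2\le1/(m\lambda)$, and
\[
W:=I-S(\cH+\lambda I)S=S\big(\tilde\cH-\cH+(3m-1)\lambda I\big)S\succeq0 .
\]
Let $w$ be a unit eigenvector for $\lambda_{\min}(\cH)$ and put $y=S^{-1}w$. Then $\|y\|^2=\ip{\tilde\cH w}w+3m\lambda\le4m\lambda$ and $\ip{Wy}y\ge\|y\|^2+\lambda$. So the largest eigenvalue of $W$ is at least $1+1/(4m)$. Write it as $\cosh\vartheta$ with $\vartheta>0$. Since $\cosh x\le1+x^2$ on $[0,1]$, we have $\vartheta\ge1/(2\sqrt m)$.

Let $\xi$ be a corresponding unit eigenvector and $\Omega=\{y:|\ip y\xi|<n^{-3/2}\}$. The density of $\ip{y_0}\xi$ is at most $\Gamma(\frac{n+1}2)/(\sqrt\pi\,\Gamma(\frac n2))\le\sqrt{n/(2\pi)}$, so $\Omega$ has probability at most $1/n$.

The recurrence reads $y_{l+1}=2Wy_l-y_{l-1}+e_l$ with $\|e_l\|\le2\eta\|y_l\|$. In terms of the Chebyshev polynomials $U_l$ of the second kind,
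\[
y_l=U_l(W)y_0+\sum_{i=0}^{l-1}U_{l-1-i}(W)e_i .
\]
We have $|U_l|\le l+1$ on $[0,1]$ and $U_l(\cosh x)=\sum_{i=0}^le^{(l-2i)x}$. Hence $U_K(\cosh\vartheta)\ge e^{K\vartheta}$, and $\|U_l(W)\|\le(K+1)e^{l\vartheta}$ for $l\le K$. By induction on $l\le K$,
\begin{equation}\label{eq:pert}
\|y_l-U_l(W)y_0\|\le4\eta(K+1)^3e^{l\vartheta}=\frac{e^{l\vartheta}}{8n^2}.
\end{equation}
Indeed, the bound for $i<l$ gives $\|y_i\|\le2(K+1)e^{i\vartheta}$, so each term of the sum has norm at most $4\eta(K+1)^2e^{l\vartheta}$.

The number $e^{K/(4\sqrt m)}$ is at least $32n^3$ and at least $(K+1)/(4\sqrt m)$. Multiplying these bounds gives $e^{K\vartheta}\ge8n^2(K+1)$. Let $y^-$ be the component of $y_K$ in the eigenspaces of $W$ with eigenvalue below $1$. For $y_0\notin\Omega$, inequality \eqref{eq:pert} yields
\[
\|y^-\|\le K+1+\frac{e^{K\vartheta}}{8n^2}\le\frac{e^{K\vartheta}}{4n^2},\qquad|\ip{y_K}\xi|\ge\frac{e^{K\vartheta}}{2n^{3/2}} .
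\]
Thus $z\ne0$. Since $m\le n$,
\[
-\ip{(\cH+\lambda I)z}z=\ip{(W-I)y_K}{y_K}\ge\frac{\ip{y_K}\xi^2}{4m}-\|y^-\|^2\ge0.\qedhere
\]
\end{proof}

\section{The Riemannian quasi-Newton Method}

Fix an $(a,\mu)$-regular retraction $\R$, and write $\hat f_p=f\circ\R_p$ and $\kappa=130\mu^6$. We make two assumptions on the objective in \eqref{eq:prob}.

\begin{assumption}\label{A1}
The function $f$ is bounded below by some $f_{\rm low}\in\mR$.
\end{assumption}

\begin{assumption}\label{A2}
The function $f$ is of class $C^2$, and there is $L>0$ such that \eqref{eq:V} holds for all $(p,v)\in\T\cM$ with $\|v\|\le a$.
\end{assumption}

\begin{remark}
As in \cite{LSYZ}, inequality \eqref{eq:V} is used only at base points generated by the method. Here these are the iterates $p_k$ and the points $x_l$ of Procedure B below.
\end{remark}

For a radius $0<r\le a/(2\mu^2)$, the method uses three operations. Section~\ref{sec:fd} implements them under Assumption~\ref{A2}, without knowledge of $L$.
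\begin{itemize}
\item[(O1)] \emph{Model.} At a point $p$, compute a vector $g$ from $2n$ values of $f$ and a self-adjoint operator $B$ from $\cO(n^2)$ values, with
\[
\|g-\grad f(p)\|\le Lr^2/2,\qquad\|B-\hess f(p)\|\le\eta Lr/2 .
\]
We call $(p,g,B)$ a model.
\item[(O2)] \emph{Product.} For $u\in\T_p\cM$, compute from $2n+1$ values a vector $\Pi(u)$ with
\[
\|\Pi(u)-\hess f(p)[u]\|\le\eta Lr\|u\|/2 .
\]
\item[(O3)] \emph{Transport.} Given a model $(p,g,B)$, a number $\rho$ with $r\le\rho\le a/(2\mu^2)$ and a point $q\in\ball(p,\mu\rho)$, compute without evaluating $f$ a vector $\tilde g$ and a self-adjoint operator $\tilde B$ with
\[
\|\tilde g-\grad f(q)\|\le\kappa L\rho^2,\qquad\|\tilde B-\hess f(q)\|\le\kappa L\rho .
\]
\end{itemize}
Since $\frac16+\frac12+\frac14<1$, every model satisfies
\begin{equation}\label{eq:model}
|\hat f_p(v)-f(p)-Q(v)|\le Ls^3\qquad\text{whenever }r\le s\le a\text{ and }\|v\|\le s .
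\end{equation}

Without \eqref{eq:G}, the usual estimate for the gradient after a Newton-type step is unavailable. We therefore search for the output point by a short walk along transported gradients.

\begin{mdframed}
\textbf{Procedure B: search for an output.} The input is a model $(p,g,B)$, $r$ and $\sigma$.\\[1mm]
Set $x_0=p$ and $\bar s=r/(2\mu^2)$. For $l=0,1,\dots$, transport the model to $x_l$ with $\rho=r$, obtaining $\tilde g$ and $\tilde B$. If $\|\tilde g\|\le22\mu^2\sigma r^2$, return $x_l$. Otherwise set
\[
s_l=\min\Big\{\bar s-\sum_{i<l}s_i,\ \frac{\sigma r^2}{\|\tilde B\|}\Big\},\qquad x_{l+1}=\R_{x_l}\Big(-s_l\frac{\tilde g}{\|\tilde g\|}\Big),
\]
with $1/0=\infty$. If $s_0+\dots+s_l=\bar s$, stop and report failure.
\end{mdframed}

\begin{mdframed}
\textbf{Algorithm 1: quasi-Newton method with transported models}\\[2mm]
\textbf{Step 0.} Choose $p_1\in\cM$, $\sigma_1>0$ and a finite $r_1\in(0,a/(2\mu^2)]$. Set $\sigma=\sigma_1$, $r=r_1$, $k=j=1$ and $i=0$.\\[1mm]
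\textbf{Step 1.} Set $\lambda=4\sigma r$ and compute $g$ at $p_k$. If $1\le i\le m$ and $2\mu^2ir\le a$, go to Step 2. Otherwise compute $B$ at $p_k$ and go to Step 3.\\[1mm]
\textbf{Step 2.} Transport the stored model to $p_k$ with $\rho=ir$, obtaining $\tilde B$. Run Procedure A with $\tilde\cH=\cH(g,\tilde B)$ and $\Phi(u,t)=(\Pi(u)+tg/r,\ip gu/r)$, and set $v=v(z)$. If
\begin{equation}\label{eq:dec}
f(\R_{p_k}(v))\le f(p_k)-\sigma r^3,
\end{equation}
then \textsc{Move}. Otherwise compute $B$ at $p_k$ and test whether
\begin{equation}\label{eq:check}
\|\tilde B-B\|\le m\lambda,\quad\|\Pi(u)-Bu\|\le\eta\lambda\|u\|,\quad|\hat f_{p_k}(v)-f(p_k)-Q(v)|\le\sigma r^3,
\end{equation}
the second inequality being tested on each product just computed. If a test fails, \textsc{Double}. Otherwise go to Step 3.\\[1mm]
\textbf{Step 3.} Store the model $(p_k,g,B)$ and set $i=0$. If $\lambda_{\min}(\cH(g,B))>-2\lambda$, go to Step 4. Otherwise let $z$ be an eigenvector for this eigenvalue and set $v=v(z)$. If \eqref{eq:dec} holds, \textsc{Move}. Otherwise \textsc{Double}.\\[1mm]
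\textbf{Step 4.} Run Procedure B on the stored model. If it returns a point $q$, \textsc{Output}. Otherwise \textsc{Double}.\\[2mm]
Each of the following actions ends the iteration. Then $k$ increases by one and the method returns to Step 1.\\[1mm]
\textsc{Move}: set $p_{k+1}=\R_{p_k}(v)$ and $i:=i+1$.\\
\textsc{Double}: set $p_{k+1}=p_k$, $\sigma:=2\sigma$ and $i=0$.\\
\textsc{Output}: output $q_j=q$, and set $p_{k+1}=p_k$, $j:=j+1$, $r:=r/2$ and $i=0$.
\end{mdframed}

\begin{remark}
The point $q_j$ is produced with radius $r_j=2^{1-j}r_1$. When $i\ge1$, the stored model was built with the current radius, and $p_k$ was reached from its base point by $i$ steps of norm at most $r$. So $p_k$ lies within distance $\mu ir$ of that point, and (O3) applies in Step 2. Bases, eigenvectors and similar choices are made by fixed measurable rules, so the only randomness is in the vectors $y_0$.
\end{remark}

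\begin{lemma}\label{lem:walk}
Under Assumption~\ref{A2}, every call of Procedure B in Step 4, with $p=p_k$, has the following properties.
\begin{itemize}
\item[(a)] $f\ge f(p)-(8\sigma+L)r^3$ on $\ball(p,r/\mu)$.
\item[(b)] The call terminates, and each $x_l$ satisfies $d(p,x_l)\le r/(2\mu)$ and $f(x_l)\le f(p)+\kappa Lr^3$.
\item[(c)] If $\sigma\ge\kappa L$, the call does not fail.
\end{itemize}
\end{lemma}
\begin{proof}
Every point of $\ball(p,r/\mu)$ equals $\R_p(v)$ for some $\|v\|\le r$. So (a) follows from Lemma~\ref{lem:hom}(b) and \eqref{eq:model}.

By regularity, $d(p,x_l)\le\mu\bar s=r/(2\mu)$, so (O3) applies at each $x_l$. The Hessian is bounded on this compact ball. Hence the norms $\|\tilde B\|$ are bounded, and all steps $s_l$ except possibly the last are bounded away from zero. The call therefore terminates.

When a step is taken, (O3) and $s_l\le r/2$ give
\[
\ip{\grad f(x_l)}{-\tilde g/\|\tilde g\|}\le(\kappa L-22\mu^2\sigma)r^2,\qquad s_l\|\hess f(x_l)\|\le(\sigma+\kappa L/2)r^2 .
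\]
Inserting these bounds in \eqref{eq:V} at $x_l$, we get
\begin{equation}\label{eq:walk}
f(x_{l+1})-f(x_l)\le s_lr^2\,(2\kappa L-21\mu^2\sigma).
\end{equation}
Since $\sum s_l\le r/2$, this completes (b). Suppose that $\sigma\ge\kappa L$ and the call fails. Summing \eqref{eq:walk} shows that $f$ has decreased by at least $19\mu^2\sigma r^2\bar s=9.5\,\sigma r^3$. This contradicts (a), because $L\le\sigma$.
\end{proof}

The next result shows that the method is well defined.

\begin{theorem}\label{thm:well}
Under Assumption~\ref{A2}, every iteration of Algorithm 1 terminates. An iteration with $\sigma\ge\kappa L$ does not end with \textsc{Double}.
\end{theorem}
\begin{proof}
Termination follows from Lemma~\ref{lem:walk}(b). Let $\sigma\ge\kappa L$. In Step 2,
\[
\|\tilde B-B\|\le(\kappa m+\tfrac12)Lr\le m\lambda,\qquad\|\Pi(u)-Bu\|\le\eta Lr\|u\|\le\eta\lambda\|u\|,
\]
and the last test in \eqref{eq:check} holds by \eqref{eq:model}. In Step 3, Lemma~\ref{lem:hom}(a) gives $Q(v)\le-2\sigma r^3$, so \eqref{eq:model} implies \eqref{eq:dec}. In Step 4, Lemma~\ref{lem:walk}(c) applies.
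\end{proof}

Since $\sigma$ is doubled only while it is below $\kappa L$, we obtain the following bound.

\begin{corollary}\label{cor:sigma}
Under Assumption~\ref{A2}, we always have $\sigma_1\le\sigma\le\sigma_{\max}:=\max\{\sigma_1,2\kappa L\}$. At most $D:=\log_2(\sigma_{\max}/\sigma_1)$ iterations end with \textsc{Double}.
\end{corollary}

\section{Worst-Case Iteration Complexity Analysis}

Let $\Delta=f(p_1)-f_{\rm low}$. The upper bounds of this section hold for every realization of the random vectors.

\begin{lemma}\label{lem:count}
Under Assumptions~\ref{A1} and \ref{A2}, for each $j\ge1$ the point $q_j$ is output within
\[
N_j:=\frac{\Delta}{\sigma_1r_j^3}+j+D
\]
iterations.
\end{lemma}
\begin{proof}
The values $f(p_k)$ do not increase. Until $q_j$ is output, each \textsc{Move} lowers $f$ by at least $\sigma_1r_j^3$. The other two actions occur at most $j+D$ times in total.
\end{proof}

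\subsection{First-order analysis}

\begin{theorem}\label{thm:first}
Under Assumptions~\ref{A1} and \ref{A2}, every output satisfies
\[
\|\grad f(q_j)\|\le23\mu^2\sigma_{\max}r_j^2 .
\]
\end{theorem}
\begin{proof}
The stopping test of Procedure B and (O3) give $\|\grad f(q_j)\|\le(22\mu^2\sigma+\kappa L)r_j^2$. Now apply Corollary~\ref{cor:sigma}.
\end{proof}

\subsection{Second-order analysis}

\begin{theorem}\label{thm:second}
Under Assumptions~\ref{A1} and \ref{A2}, every output satisfies
\[
\lambda_{\min}(\hess f(q_j))\ge-72\mu^4\sigma_{\max}r_j .
\]
\end{theorem}
\begin{proof}
Write $q=q_j$ and $r=r_j$, and let $p$ be the starting point of the walk that returned $q$. Take a unit vector $u\in\T_q\cM$. By Lemma~\ref{lem:walk}(b), the points $\R_q(\pm\bar su)$ lie in $\ball(p,r/\mu)$. Using \eqref{eq:V} at $q$ and then Lemma~\ref{lem:walk}(a) and (b), we find
\begin{align*}
\bar s^2\ip{\hess f(q)[u]}u&\ge\hat f_q(\bar su)+\hat f_q(-\bar su)-2f(q)-L\bar s^3/3\\
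&\ge-2(8\sigma+L+\kappa L)r^3-Lr^3\ \ge\ -18\sigma_{\max}r^3 .
\end{align*}
The last step uses $\sigma_{\max}\ge2\kappa L\ge260L$. Divide by $\bar s^2=r^2/(4\mu^4)$.
\end{proof}

\begin{corollary}\label{cor:main}
Suppose that Assumptions~\ref{A1} and \ref{A2} hold. For $\epsilon_g,\epsilon_H>0$ put
\begin{equation}\label{eq:reps}
r_\epsilon=\min\Big\{r_1,\ \Big(\frac{\epsilon_g}{23\mu^2\sigma_{\max}}\Big)^{1/2},\ \frac{\epsilon_H}{72\mu^4\sigma_{\max}}\Big\},\qquad J=1+\Big\lceil\log_2\frac{r_1}{r_\epsilon}\Big\rceil .
\end{equation}
Then every $q_j$ with $j\ge J$ satisfies \eqref{eq:sosp}, and $q_J$ is output within
\[
\frac{8\Delta}{\sigma_1r_\epsilon^3}+J+D=\cO\big(\max\{\epsilon_g^{-3/2},\epsilon_H^{-3}\}\big)
\]
iterations. For $\R=\exp$ this bound depends on neither $\cM$ nor $n$.
\end{corollary}
\begin{proof}
We have $r_\epsilon/2<r_J\le r_\epsilon$. Apply Lemma~\ref{lem:count} and Theorems~\ref{thm:first} and \ref{thm:second}.
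\end{proof}

\begin{remark}\label{rem:tuned}
Let $\R=\exp$, and suppose that $L$ and the tolerances are known. Take $\sigma_1=260L$, and let $r_1$ be the smaller of the last two entries of the minimum in \eqref{eq:reps}. Then $J=1$ and $D=0$, and the bound is $\cO(1+T_\epsilon)$ with an absolute constant, where
\[
T_\epsilon=\Delta\max\{\sqrt L\,\epsilon_g^{-3/2},\,L^2\epsilon_H^{-3}\}.
\]
\end{remark}

\subsection{A matching lower bound}

In this subsection a query returns the value and all derivatives of $f$ at a point. The algorithm knows the manifold and may query anywhere.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge2$ and $L,\Delta,\epsilon>0$ satisfy $c\sqrt L\Delta\epsilon^{-3/2}\ge1$. Then there are a hyperbolic plane $\mathbb H$, with curvature of order $-L/\epsilon$, and a point $p_1\in\cM=\mathbb H\times\mR^{n-2}$ such that the following holds. For every randomized algorithm making at most $c\sqrt L\Delta\epsilon^{-3/2}$ queries, there is a smooth $f$ with $L$-Lipschitz Hessian and $f(p_1)-\inf f\le\Delta$ on which the output $q$ satisfies $\|\grad f(q)\|>\epsilon$ with probability at least $1/2$.
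\end{theorem}
\begin{proof}
The functions will not depend on the factor $\mR^{n-2}$, so we take $n=2$.

\emph{The family.} Give $\mR^2$ the metric $4^tdx^2+dt^2$, which is complete and has curvature $-(\ln2)^2$. The orthonormal frame $E_1=\partial_t$, $E_2=2^{-t}\partial_x$ satisfies $[E_1,E_2]=-(\ln2)E_2$, so its connection coefficients are constant. Fix smooth functions $\omega,\psi$ on $\mR$ such that:
\begin{itemize}
\item $\omega$ is even, $\omega=0$ on $[0,2]$, $\omega'>0$ on $(2,10)$, and $\omega=1$ on $[10,\infty)$;
\item $0\le\psi'\le1$, $\psi=0$ on $(-\infty,0]$, $\psi'=1$ on $[1,2]$, and $\psi'=0$ on $[3,\infty)$.
\end{itemize}
Let $T\ge3$ be an integer and $\theta\in[0,1)$. For $i\in\mathbb Z$ put $\theta_i=2^{-i}\lfloor2^i\theta\rfloor$ and $y_i=2^i(x-\theta_i)$, so that
\begin{equation}\label{eq:yi}
|y_i-2^i(x-\theta)|\le1 .
\end{equation}
Let $\omega_i(x)=\omega(y_i)$ for $i\le T$ and $\omega_i\equiv1$ for $i>T$. Define
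\[
F(x,t)=-t+2\sum_{i\in\mathbb Z}\omega_i(x)\,\psi(t-i).
\]
The sum is locally finite, so $F$ is smooth, and $F(0,0)=0$. Each term with $T<i\le t-2$ is at least $1$. Hence $F\ge-t+2\max\{0,t-T-3\}\ge-T-3$.

\emph{Smoothness.} Apply a composition of one, two or three of the fields $E_1,E_2$ to the $i$th term. The result vanishes for $t\le i$ and is $\cO(2^{i-t})$ for $t>i$. Indeed, each $E_2$ contributes a factor $2^{i-t}$, and if only $E_1$ occurs, the result vanishes for $t\ge i+3$. Summing over $i$ bounds all frame derivatives of $F$ of orders one to three. Thus the third covariant derivative is bounded, and $\hess F$ is $L_0$-Lipschitz for an absolute constant $L_0$.

\emph{The gradient.} We claim that there is an absolute constant $c_0>0$ such that
\begin{equation}\label{eq:biggrad}
\delta:=|x-\theta|\ge44\cdot2^{-T}\quad\Longrightarrow\quad\|\grad F(x,t)\|\ge c_0 .
\end{equation}
The components of the gradient are
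\[
E_1F=-1+2\sum_i\omega_i(x)\psi'(t-i),\qquad E_2F=2\sum_{i\le T}2^{i-t}\omega'(y_i)\psi(t-i).
\]
If $2^t\delta\ge44$, choose $i$ with $t-i\in[1,2]$. Then $|y_i|\ge10$ by \eqref{eq:yi}, so $\omega_i(x)=1$ and $E_1F\ge1$.

Now let $2^t\delta<44$, which forces $t<T$. We may assume $E_1F>-1/2$. The first sum has at most three nonzero terms, so some $i\in(t-3,t)$ has $\omega(y_i)>1/12$ and $\psi'(t-i)>1/12$. Therefore
\[
\psi(t-i)\ge c_1:=\min\{\psi(s):\psi'(s)\ge1/12\}>0 .
\]
Fix $y_*\in(2,3]$ with $\omega(y_*)\le1/12$. If $2^i\delta\le8$, let $i'=i$. Otherwise choose $i'<i$ with $4<2^{i'}\delta\le8$. In both cases
\[
y_*\le|y_{i'}|\le9,\qquad2^{i'-t}\ge1/11,\qquad\psi(t-i')\ge c_1 .
\]
By \eqref{eq:yi}, every nonzero term of $E_2F$ has the sign of $x-\theta$. So $|E_2F|\ge\frac2{11}c_1\min_{[y_*,9]}\omega'>0$, which proves \eqref{eq:biggrad}.

\emph{The information in a query.} Let $\theta$ be uniform on $[0,1)$ and consider a deterministic algorithm with $N$ queries. Let $x_1,\dots,x_N$ be the $x$-coordinates of the queries and $x_{N+1}$ that of the output. Put $I_i=[\theta_i,\theta_i+2^{-i}]$, $\tau_0=0$ and
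\[
\tau_k=\min\{i\ge\tau_{k-1}:\ \dist(x_k,I_i)>10\cdot2^{-i}\}.
\]
For $i\ge\tau_k$ we have $\theta_i\in I_{\tau_k}$, and hence $\omega_i\equiv1$ near $x_k$. So the $k$th answer is determined by the query and the first $\tau_k$ binary digits of $\theta$. By induction, $\tau_k$ is a stopping time for the digit sequence, and these digits determine $x_{k+1}$. Conditionally on them, $\theta$ is uniform on $I_{\tau_k}$.

The event $\tau_{k+1}>\tau_k+l$ implies $|x_{k+1}-\theta|\le11\cdot2^{-\tau_k-l}$, which has conditional probability at most $22\cdot2^{-l}$. Thus all $\tau_k$ are almost surely finite, and
\[
\mathbb E[\tau_{k+1}-\tau_k]\le\sum_{l\ge0}\min\{1,22\cdot2^{-l}\}<7 .
\]
If the gradient at the output has norm below $c_0$, then \eqref{eq:biggrad} gives $10\cdot2^{-\tau_{N+1}}<44\cdot2^{-T}$, so $\tau_{N+1}\ge T-2$. By Markov's inequality this has probability at most $7(N+1)/(T-2)$. For a randomized algorithm, averaging over its random choices shows that the same bound holds for some fixed $\theta$.

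\emph{Scaling.} Multiply the metric by $\rho^2=2L_0\epsilon/(c_0L)$, and let $f=AF$ with $A=2\epsilon\rho/c_0$. Then $\hess f$ is $L$-Lipschitz, and the bound $c_0$ in \eqref{eq:biggrad} becomes $2\epsilon$. With $p_1=(0,0)$ and $T=\lfloor\Delta/A\rfloor-3$, the initial gap is at most $\Delta$. The number $A$ is an absolute multiple of $\epsilon^{3/2}/\sqrt L$. For small enough $c$ we therefore have $T\ge3$ and $7(N+1)/(T-2)\le1/2$.
\end{proof}

An iteration of Algorithm 1 never uses more than $\cO(n^2)$ values. Together with Remark~\ref{rem:tuned}, the theorem shows that for each fixed $n\ge2$ the worst-case query complexity of first-order stationarity, over all complete $n$-manifolds, is $\Theta(\sqrt L\Delta\epsilon^{-3/2})$. This holds both for Lipschitz Hessians and under \eqref{eq:V} alone with $\R=\exp$.

\section{Finite-Difference and Transported Approximations}\label{sec:fd}

We now construct (O1)--(O3) and count the evaluations of $f$.

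\subsection{Approximations from function values}

These are the standard formulas, also used in \cite{LSYZ}. Let $e_1,\dots,e_n$ be an orthonormal basis of $\T_p\cM$ and $h=\eta r/(4n)$. For unit vectors $u,w$ define
\[
\delta_1(u)=\frac{\hat f_p(hu)-\hat f_p(-hu)}{2h},\qquad\delta_2(u,w)=\frac{\hat f_p(hu+hw)-\hat f_p(hu)-\hat f_p(hw)+f(p)}{h^2}.
\]

\begin{proposition}
Under Assumption~\ref{A2}, operations (O1) and (O2) are realized by $\Pi(0)=0$ and
\[
g=\sum_i\delta_1(e_i)e_i,\qquad\ip{Be_i}{e_l}=\delta_2(e_i,e_l),\qquad\Pi(u)=\|u\|\sum_i\delta_2\Big(\frac u{\|u\|},e_i\Big)e_i .
\]
\end{proposition}
\begin{proof}
Both difference quotients are exact on quadratic polynomials. So \eqref{eq:V} gives
\[
|\delta_1(u)-\ip{\grad f(p)}u|\le\frac{Lh^2}6,\qquad|\delta_2(u,w)-\ip{\hess f(p)[u]}w|\le\frac{(8+1+1)Lh}6 .
\]
The errors of $g$, $B$ and $\Pi(u)$ are thus at most $\sqrt nLh^2/6$, $5nLh/3$ and $5\sqrt nLh\|u\|/3$, which are within the required bounds. The operator $B$ is self-adjoint because $\delta_2$ is symmetric. The evaluation counts follow from the formulas, as $f(p)$ is already known.
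\end{proof}

\subsection{Approximations by transport}

Let $(p,g,B)$, $\rho$ and $q$ be as in (O3), and let $Q$ be the quadratic of the model. Let $\mathcal N$ be a finite $1/4$-net of the unit sphere of $\T_q\cM$. For $u\in\mathcal N$, the points $q$ and $\R_q(\pm\rho u)$ lie in $\ball(p,2\mu\rho)$. By Definition~\ref{def:reg},
\[
q=\R_p(v_0),\qquad\R_q(\pm\rho u)=\R_p(v_u^\pm)
\]
for some vectors $v_0,v_u^\pm$ of norm at most $2\mu^2\rho$. These preimages need not be unique, and any choice will do. Form the differences of predicted values
\[
\alpha_u=\frac{Q(v_u^+)-Q(v_u^-)}{2\rho},\qquad\beta_u=\frac{Q(v_u^+)-2Q(v_0)+Q(v_u^-)}{\rho^2}.
\]
Let $\tilde g$ minimize $\max_{u\in\mathcal N}|\ip{\tilde g}u-\alpha_u|$. Let $\tilde B$ minimize $\max_{u\in\mathcal N}|\ip{\tilde Bu}u-\beta_u|$ among self-adjoint operators. Both problems are finite linear programs.

\begin{proposition}\label{prop:transport}
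Under Assumption~\ref{A2}, the pair $(\tilde g,\tilde B)$ satisfies (O3).
\end{proposition}
\begin{proof}
By \eqref{eq:model} with $s=2\mu^2\rho$, the numbers $f(p)+Q(v_0)$ and $f(p)+Q(v_u^\pm)$ differ from $f(q)$ and $\hat f_q(\pm\rho u)$ by at most $8\mu^6L\rho^3$. Combining this with \eqref{eq:V} at $q$ gives
\[
|\alpha_u-\ip{\grad f(q)}u|\le(8\mu^6+\tfrac16)L\rho^2,\qquad|\beta_u-\ip{\hess f(q)[u]}u|\le(32\mu^6+\tfrac13)L\rho .
\]
The true gradient and Hessian are competitors in the two linear programs, so the optimal residuals obey the same bounds. Put $e=\tilde g-\grad f(q)$ and $E=\tilde B-\hess f(q)$. By the triangle inequality,
\[
|\ip eu|\le17\mu^6L\rho^2,\qquad|\ip{Eu}u|\le65\mu^6L\rho\qquad\text{for all }u\in\mathcal N .
\]
Replacing a unit vector $w$ by a nearest point of $\mathcal N$ changes $\ip ew$ by at most $\|e\|/4$ and $\ip{Ew}w$ by at most $\|E\|/2$. Hence $\|e\|\le23\mu^6L\rho^2$ and $\|E\|\le130\mu^6L\rho$.
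\end{proof}

The net has exponentially many points, and the construction requires inverting $\R_p$. Both drawbacks disappear when the Hessian is Lipschitz. With $\R=\exp$, every point $q$ to which the algorithm transports a model $(p,g,B)$ has been reached from $p$ along a broken geodesic of length at most $\rho$. Let $P$ be parallel transport along this path, and let $v\in\T_p\cM$ be the sum of its step vectors, each transported back to $p$ along the path.

\begin{proposition}\label{prop:parallel}
If $\R=\exp$ and $\hess f$ is $L$-Lipschitz, then $\tilde g=P(g+Bv)$ and $\tilde B=PBP^{-1}$ satisfy the bounds in (O3).
\end{proposition}
\begin{proof}
Parametrize the path by arc length. Let $G(t)$, $H(t)$ and $w(t)$ be the gradient, Hessian and velocity in a parallel orthonormal frame. Then $G'=Hw$, $\|H(t)-H(0)\|\le Lt$ and $\int w=v$. At the endpoint, $\|G-G(0)-H(0)v\|\le L\rho^2/2$. Adding the errors in (O1) gives the bounds $\frac32L\rho^2$ and $\frac32L\rho$.
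\end{proof}

\subsection{Evaluation complexity}

\begin{theorem}\label{thm:eval}
Suppose that Assumptions~\ref{A1} and \ref{A2} hold, and let $r_\epsilon$ and $J$ be as in \eqref{eq:reps}. The expected number of values of $f$ that Algorithm 1 uses to produce $q_J$, which satisfies \eqref{eq:sosp}, is at most
\[
C\left[n^{4/3}(\log n)^{2/3}\,\frac{\Delta}{\sigma_1r_\epsilon^3}+n^2\Big(J+D+\frac{\mu^2\Delta}{a\,\sigma_1r_\epsilon^2}\Big)\right],
\]
where $C$ is an absolute constant. The term containing $a$ vanishes for $\R=\exp$. With the parameters of Remark~\ref{rem:tuned}, the bound is $\cO(n^2+n^{4/3}(\log n)^{2/3}\,T_\epsilon)$ on every complete manifold.
\end{theorem}
\begin{proof}
An iteration computes $B$ at most once, from $\cO(n^2)$ values. Apart from that, it uses $\cO(nK)$ values. We count the iterations that compute $B$, up to the output of $q_J$.

(i) \emph{Step 1 finds $i=0$.} This happens in the first iteration and after \textsc{Double} or \textsc{Output}, so at most $J+D$ times.

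(ii) \emph{Step 1 finds $i>m$.} More than $m$ moves have been made since the last reset of $i$, and Step 3 resets it again. This happens at most $N_J/m$ times.

(iii) \emph{Step 1 finds $2\mu^2ir>a$.} Since the last reset of $i$, the objective has decreased by at least $i\sigma_1r^3>a\sigma_1r_J^2/(2\mu^2)$. This happens at most $2\mu^2\Delta/(a\sigma_1r_J^2)$ times.

(iv) \emph{The trial in Step 2 fails, and the iteration ends with \textsc{Double} or \textsc{Output}.} This happens at most $J+D$ times.

(v) \emph{The trial in Step 2 fails, and the iteration ends with \textsc{Move}.} In this case \eqref{eq:check} holds and $\lambda_{\min}(\cH(g,B))\le-2\lambda$. So the hypotheses of Lemma~\ref{lem:cheb} on $\cH=\cH(g,B)$, $\tilde\cH$ and $\Phi$ are met. If $y_0$ were outside $\Omega$, Lemmas~\ref{lem:cheb} and \ref{lem:hom}(a) would give $Q(v)\le-2\sigma r^3$ for the trial vector of Step 2. The last test in \eqref{eq:check} would then imply \eqref{eq:dec}, a contradiction. Hence $y_0\in\Omega$.

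The quantities $g$, $B$, $\tilde B$ and $\lambda$ are determined by $f$ and the earlier iterations, even though $B$ is computed after $y_0$ is drawn. The same is therefore true of $\Omega$. So case (v) has conditional probability at most $1/n$ in each iteration, and its expected count is at most $N_J/n\le N_J/m$.

The expected total is thus
\[
\cO\Big(\big(nK+n^2/m\big)N_J+n^2\big(J+D+\mu^2\Delta/(a\sigma_1r_J^2)\big)\Big).
\]
By \eqref{eq:par}, both $nK$ and $n^2/m$ are $\cO(n^{4/3}(\log n)^{2/3})$, and in particular $\cO(n^2)$. Insert the value of $N_J$ and use $r_J>r_\epsilon/2$.
\end{proof}

Finally, dispensing with \eqref{eq:G} does not depend on the expensive transport. Consider the variant of Algorithm 1 that always computes $B$ and skips Step 2, and whose Procedure B builds a new model at each $x_l$ by (O1). This variant is deterministic. It needs only function values, the retraction and standard linear algebra.

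\begin{proposition}\label{prop:poly}
Let $\R=\exp$ and suppose that Assumptions~\ref{A1} and \ref{A2} hold. Then Corollary~\ref{cor:main} holds for the variant, and it builds $\cO(r_\epsilon^{-3})$ models before it outputs $q_J$. The constant depends only on $L$, $\Delta$, $\sigma_1$, $r_1$, $G_1=\|\grad f(p_1)\|$ and $H_1=\|\hess f(p_1)\|$.
\end{proposition}
\begin{proof}
A new model satisfies the bounds of (O3) with $\rho=r$, so the proofs leading to Corollary~\ref{cor:main} are unchanged. It remains to bound the number of steps in the walks.

Consider a walk at radius $r$. An earlier move at radius $r'\ge r$ has length at most $r'$ and lowers $f$ by at least $\sigma_1r^2r'$. So every point $x$ of the walk satisfies $d(p_1,x)\le\Lambda:=r_1+\Delta/(\sigma_1r^2)$. By \eqref{eq:V} at $p_1$,
\[
|f-f(p_1)|\le2G_1\Lambda+2H_1\Lambda^2+\tfrac43L\Lambda^3\qquad\text{on }\ball(p_1,2\Lambda).
\]
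Central second differences with step $\Lambda$ and \eqref{eq:V} at $x$ now give $\|\hess f(x)\|\le8G_1/r_1+8H_1+6L\Lambda$. Hence $\|\tilde B\|\le8G_1/r_1+8H_1+7L\Lambda$, and the walk builds at most
\[
1+\frac{\bar s\max\|\tilde B\|}{\sigma_1r^2}\le1+\frac{4(G_1/r_1+H_1+Lr_1)}{\sigma_1r}+\frac{4L\Delta}{\sigma_1^2r^3}=\cO(r^{-3})
\]
models. There is one successful walk for each of the radii $r_1,\dots,r_J$, and there are at most $D$ failed walks. Summing these bounds and adding $N_J$ proves the claim.
\end{proof}

\section{Examples}

The two examples below satisfy all our hypotheses, while the additional inequalities assumed in \cite{LSYZ} fail for every choice of constants. The first concerns the exponential map. It adapts the classical logarithmic counterexamples to sup-norm estimates for second derivatives.

\begin{proposition}
There are a complete smooth metric on $\mR^2$ and a bounded smooth function $f$ that satisfies Assumption~\ref{A2} for $\R=\exp$, but for which no constant $L'$ makes \eqref{eq:G}, with parallel transport, valid at all points.
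\end{proposition}
\begin{proof}
Write $z=(x,y)$. Let $\chi\colon\mR^2\to[0,1]$ be smooth, equal to $1$ for $|z|\le1/2$ and to $0$ for $|z|\ge1$. For $N\ge1$ put
\[
w(z)=\sum_{i=0}^{N-1}\chi(2^iz),\qquad\alpha=y^2w,\qquad\beta=2x^2w .
\]
At each point at most one summand has nonzero derivatives, and $w\le1+\log_2(1/|z|)$ for $0<|z|\le1$. So $|z|w$, $|z|\|\nabla w\|$ and $|z|^2\|\nabla^2w\|$ are bounded uniformly in $N$. It follows that, on the unit disc and uniformly in $N$,
\[
\alpha,\beta=\cO(|z|),\qquad\alpha_{yy}=2w+\cO(1),\qquad\beta_{xx}=4w+\cO(1),
\]
and all other first and second derivatives of $\alpha$ and $\beta$ are $\cO(1)$.

For each $N$, place a translate of the metric $e^{2\alpha}dx^2+e^{2\beta}dy^2$ on the unit disc centered at $(0,3N)$, and keep the Euclidean metric elsewhere. The result is smooth and uniformly equivalent to the Euclidean metric, hence complete. Its Christoffel symbols are bounded. Along a unit-speed geodesic, $\dot x,\dot y,\ddot x,\ddot y$ are therefore bounded. In each disc,
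\[
\ddot x=-\alpha_x\dot x^2-2\alpha_y\dot x\dot y+e^{2(\beta-\alpha)}\beta_x\dot y^2 .
\]
Differentiating once more gives
\[
\dddot x=\big(e^{2(\beta-\alpha)}\beta_{xx}-2\alpha_{yy}\big)\dot x\dot y^2+\cO(1)=4w\big(e^{2(\beta-\alpha)}-1\big)\dot x\dot y^2+\cO(1)=\cO(1).
\]
So $f=\sin x$ has a uniformly bounded third derivative along unit-speed geodesics, which proves \eqref{eq:V}.

Near the center of the $N$th disc, in centered coordinates, the metric is $e^{2Ny^2}dx^2+e^{4Nx^2}dy^2$. There the curve $y\mapsto(0,y)$ is a unit-speed geodesic, and $\|\grad f\|=e^{-Ny^2}$ along it. The Hessian of $f$ vanishes at the center. Parallel transport preserves norms, so \eqref{eq:G} would give $1-e^{-Ny^2}\le L'y^2/2$ for small $y$. This forces $L'\ge2N$ for every $N$.
\end{proof}

The second example concerns general retractions. In the Euclidean plane let $f(x,y)=\sin x$ and
\[
\R_{(x,y)}(s,t)=\Big(x+s+\frac{s^3\sin(ys)}{2(1+s^2)},\ y+t\Big).
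\]
The added term has absolute value at most $\frac12\min\{|s|,|s|^3\}$. So Assumption~\ref{A2} holds with $L=4$, and the intermediate value theorem shows that $\R$ is $(\infty,2)$-regular. For odd $N$ take
\[
s=\sqrt{2/(N\pi-2)},\qquad p=(0,N\pi/s),\qquad v=(s,0).
\]
Direct differentiation gives $\nabla\hat f_p(v)=0$. On the other hand, $\|\grad f(p)\|=1$, $\hess f(p)=0$ and $\|\grad f(\R_p(v))\|=|\cos s|$. Since $s\to0$ as $N\to\infty$, both \eqref{eq:A4} and the pullback form of \eqref{eq:G} fail for all constants.

\section{Conclusion}

A cubic Taylor bound on function values along geodesics is enough for the $\cO(\max\{\epsilon_g^{-3/2},\epsilon_H^{-3}\})$ iteration complexity on any complete manifold. The same bound allows Hessian information to be carried between tangent spaces, which reduces the dimension factor in the evaluation count from $n^2$ to $n^{4/3}\log^{2/3}n$. Among curvature-free bounds, the dependence on $\epsilon_g$ is optimal in every dimension $n\ge2$.

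Two questions are left open. One is whether the bound of Theorem~\ref{thm:eval} can be reached with polynomial arithmetic under \eqref{eq:V} alone. The other is whether Riemannian cubic regularization with the exponential map keeps its rate under \eqref{eq:V} alone, without the final walk.

\begin{thebibliography}{99}\small

\bibitem{ABSZ} D. Adil, B. Bullins, A. Sidford, and C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786, 2025.

\bibitem{ABBC} N. Agarwal, N. Boumal, B. Bullins, and C. Cartis. Adaptive regularization with cubics on manifolds. {\em Mathematical Programming}, 188:85--134, 2021.

\bibitem{AL} Z. Allen-Zhu and Y. Li. Neon2: Finding local minima via first-order oracles. {\em Advances in Neural Information Processing Systems}, 31, 2018.

\bibitem{Bou} N. Boumal. {\em An Introduction to Optimization on Smooth Manifolds}. Cambridge University Press, 2023.

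\bibitem{BM} S. Bubeck and D. Mikulincer. How to trap a gradient flow. {\em Conference on Learning Theory}, 2020.

\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. {\em Mathematical Programming}, 184:71--120, 2020.

\bibitem{CB} C. Criscitiello and N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. arXiv:2111.13263, 2021.

\bibitem{DCJ} N. Doikov, E. M. Chayti, and M. Jaggi. Second-order optimization with lazy Hessians. arXiv:2212.00781, 2022.

\bibitem{DG} N. Doikov and G. N. Grapiglia. First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412, 2023.

\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria. {\em Mathematical Programming}, 185:357--383, 2021.

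\bibitem{GL} D. H. Gutman and G. Lobo. An invitation to higher-order Riemannian optimization: optimal and implementable methods. arXiv:2601.22126, 2026.

\bibitem{HM} L. Hamilton and A. Moitra. No-go theorem for acceleration in the hyperbolic plane. arXiv:2101.05657, 2021.

\bibitem{HPWJ} C. He, Z. Pan, X. Wang, and B. Jiang. Riemannian accelerated zeroth-order algorithm: improved robustness and lower query complexity. arXiv:2405.05713, 2024.

\bibitem{LSYZ} M. S. Louzeiro, G. N. Silva, J. Yuan, and D. Zhang. An adaptive cubic regularization quasi-Newton method on Riemannian manifolds. arXiv:2402.12464, 2024.

\bibitem{MP} A. Mokhtari and F. Patitucci. Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608, 2026.

\bibitem{NP} Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. {\em Mathematical Programming}, 108:177--205, 2006.

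\bibitem{TMG} T. Taminiau, E. Massart, and G. N. Grapiglia. Riemannian optimization with finite-difference gradient approximations. arXiv:2601.08751, 2026.

\bibitem{HSODM} C. Zhang et al. A homogeneous second-order descent method for nonconvex optimization. arXiv:2211.08212, 2022.

\bibitem{ZXG} H. Zhang, H. Xiong, and B. Gu. Zeroth-order negative curvature finding: escaping saddle points without gradients. arXiv:2210.01496, 2022.

\bibitem{ZSS} H. Zhou, M. Sugiyama, and T. Suzuki. Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791, 2026.

\end{thebibliography}

\end{document}
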